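# Convergence Rates for Fixed-Rate Source Coding with Mismatched Distortion Measures and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A code of rate $R$ and blocklength $n$ meets distortion level $D$ for a measure $\rho$, and is then judged by a second measure $\tilde\rho$. Niesen, Shah, and Wornell found the limit of the worst possible outcome for memoryless sources and single-letter measures. We bound the gap to the limit for exponentially $\psi$-mixing sources, including finite Markov chains with positive transitions, and for bounded, almost additive distortion measures. The results concern interior points $(R,D)$ at which the rate constraint is active. Averaged over any compact set of such points, the gap is $O(n^{-1}\log^2 n)$. At each such point, it is at least a positive multiple of $n^{-1}\log n$. When the constraint on $\rho$ is replaced by a fixed Lagrange multiplier, the gap averaged over the rate has exact order $n^{-1}\log n$. This includes the average redundancy of ordinary fixed-rate lossy coding of these sources.

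## I. Introduction

### A. Problem Formulation

Let $\{X_i\}$ be a stationary source with alphabet $\mathcal X$, and let $\mathcal Y$ be a reconstruction alphabet. Let $\rho_n,\tilde\rho_n:\mathcal X^n\times\mathcal Y^n\to\mathbb R$ be two distortion measures, not normalized by $n$. Suppose that all we know about a code $f_n:\mathcal X^n\to\mathcal Y^n$ is

$$|f_n(\mathcal X^n)|\le e^{nR},\qquad \mathbb E\rho_n(X^n,f_n(X^n))\le nD. \tag{1}$$

The best guarantee for its performance under $\tilde\rho$ is then

$$\mathsf D_n(R,D)\triangleq\frac1n\sup\big\{\mathbb E\tilde\rho_n(X^n,f_n(X^n)):f_n\text{ satisfies (1)}\big\}.$$

Theorems 1 and 2 of Niesen, Shah, and Wornell [1] identify the limit of $\mathsf D_n$ for i.i.d. sources and single-letter measures. They give no speed of convergence. We ask how fast $\mathsf D_n$ converges, and allow memory in the source and in both measures.

### B. Related Work

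Ordinary lossy coding is the case $\rho\equiv0$, with $-\tilde\rho$ as the distortion. For finite memoryless sources satisfying regularity conditions, its fixed-rate redundancy is asymptotically $|D'(R)|\log n/(2n)$, by Pilc [2] and Zhang, Yang, and Wei [3]. Abstract alphabets are treated in [4]. Fan [5] finds the logarithmic coefficient for variable-length coding of memoryless sources. All of these rely on the product form of the optimal test channel.

With memory, the optimal channel is known only in special cases, such as Gray's low-distortion region [6]. Wyner and Ziv [7] bound the error of the $n$-letter rate-distortion function. Together with the one-shot theorem of Li and El Gamal [8], this gives redundancy $O(n^{-1}\log n)$ for *variable-length* coding of the sources considered here. The lengths typically fluctuate on the scale $\sqrt n$, so padding them to a fixed rate costs order $n^{-1/2}$. We know of no published fixed-rate bound near $1/n$ for general Markov sources. Excess-distortion asymptotics with memory are studied in [9], [10], and first-order bounds for distortion measures with memory in [11].

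### C. Modeling Memory

The alphabets are standard Borel spaces. We assume throughout that the following hold for some $K\ge1$.

**(M)** For each $k\ge0$, the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i>k}$ has a density with respect to the product of their laws. Its logarithm is at most $Ke^{-k/K}$ in absolute value.

**(A)** The measurable functions $\rho_n$ satisfy $|\rho_1|\le K$ and
$$|\rho_{n+m}(xx',yy')-\rho_n(x,y)-\rho_m(x',y')|\le K.$$
The same holds for $\tilde\rho$.

Condition (M) covers i.i.d. sources, finite Markov chains of any order with positive transition probabilities, and such chains observed through memoryless channels. Condition (A) covers bounded single-letter and sliding-window measures.

### D. Outline of Results

- Theorem 1 bounds the average gap by $O(n^{-1}\log^2n)$, with no smoothness assumption. We attach a convex body to each source sequence and control its expected volume through mixed volumes.
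- Theorem 2 removes one logarithm for a fixed multiplier. It does the same on most of the set where the limit is strictly curved in $D$.
- Theorem 3 gives a lower bound of order $n^{-1}\log n$ at every interior point with an active rate constraint.

The upper bounds hold on average, almost everywhere, or outside a small set. We do not claim them at every point. Unlike [1], we require bounded per-letter distortion.

Several tools are borrowed. The dual potentials are Csiszár's [12], and Minkowski averages of random convex sets go back at least to [13]. The dyadic expansion in Theorem 2 is familiar from the study of Zygmund functions [14], and its stopping argument follows Ottaviani and Hoffmann-Jørgensen [15]. The Kolmogorov–Rogozin inequality is used for a memoryless converse in [5].

### E. Organization

Section II states the results, Section III proves them, and Section IV describes what remains open.

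## II. Main Results

Logarithms are natural. For $\mu>0$ and $\eta\ge0$, let

$$g(\mu,\eta)\triangleq\lim_{n\to\infty}\frac1n\sup\big\{\mathbb E\tilde\rho_n-\eta\,\mathbb E\rho_n-\mu I(X^n;Y^n)\big\},$$

where the supremum is over test channels. The limit exists by Lemma 5. Define

$$\mathsf V(R,\eta)\triangleq\inf_{\mu>0}\{\mu R+g(\mu,\eta)\},\qquad 
\mathsf D(R,D)\triangleq\inf_{\eta\ge0}\{\eta D+\mathsf V(R,\eta)\}. \tag{2}$$

For i.i.d. sources and single-letter measures, Lagrange duality identifies $\mathsf D$ with the function $\mathsf D_{\rho,\tilde\rho}$ of [1] on the interior of its domain. The operational counterpart of $\mathsf V$ is

$$\mathsf V_n(R,\eta)\triangleq\frac1n\sup\big\{\mathbb E\tilde\rho_n-\eta\,\mathbb E\rho_n:|f_n(\mathcal X^n)|\le e^{nR}\big\}.$$

The rate constraint is active on the sets

$$\mathcal R\triangleq\operatorname{int}\{(R,D):R>0,\ -\infty<\mathsf D(R,D)<\mathsf D(\infty,D)\},$$
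$$\mathcal S\triangleq\{(R,\eta):R>0,\ \eta\ge0,\ \mathsf V(R,\eta)<\mathsf V(\infty,\eta)\}.$$

There the infima in (2) are attained, and we call the minimizers *slopes*. Over a compact subset of $\mathcal R$ or $\mathcal S$, the slopes are bounded and $\mu$ is bounded away from zero. If $(\mu,\eta)$ is a slope at $(R,D)\in\mathcal R$, then $(R,\eta)\in\mathcal S$.

### A. Upper Bounds on the Gap

**Theorem 1.** *Assume (M) and (A). For every compact $\mathcal K\subset\mathcal R$,*

$$\iint_{\mathcal K}|\mathsf D-\mathsf D_n|\,dR\,dD=O\Big(\frac{\log^2n}{n}\Big).$$

*Moreover, at almost every point of $\mathcal R$, we have $\mathsf D-\mathsf D_n=O(n^{-1}\log^{3+\epsilon}n)$ for every $\epsilon>0$.*

**Theorem 2.** *Assume (M) and (A).*

a) *If $[R_1,R_2]\times[\eta_1,\eta_2]\subset\mathcal S$, then, uniformly in $\eta\in[\eta_1,\eta_2]$,*

$$\int_{R_1}^{R_2}|\mathsf V(R,\eta)-\mathsf V_n(R,\eta)|\,dR=O\Big(\frac{\log n}{n}\Big).$$

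b) *Let $\mathcal K\subset\mathcal R$ be compact, and let $\mathcal K'$ be its subset on which $\partial^2\mathsf D/\partial D^2$ exists and is negative. For every $\epsilon>0$ there is a $C$ such that, for each large $n$, we have $\mathsf D-\mathsf D_n\le Cn^{-1}\log n$ on $\mathcal K'$ outside a set of measure at most $\epsilon$.*

### B. A Lower Bound on the Gap

**Theorem 3.** *Assume (M) and (A). If $\mu$ is a slope at $(R,\eta)\in\mathcal S$, then*

$$\liminf_{n\to\infty}\frac{n}{\log n}\big(\mathsf V(R,\eta)-\mathsf V_n(R,\eta)\big)\ge\frac\mu2 .$$

*Consequently, if $(\mu,\eta)$ is a slope at $(R,D)\in\mathcal R$, then*

$$\mathsf D_n(R,D)\le\mathsf D(R,D)-\Big(\frac\mu2-o(1)\Big)\frac{\log n}{n}.$$

**Corollary 4.** *Assume (M), and let $d$ satisfy (A). Let $D(R)$ be the distortion-rate function, and $D_n(R)$ the least per-letter distortion of a code with at most $e^{nR}$ words. If $0<R_1<R_2$ and $D(R_2)>D(\infty)$, then for large $n$*

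$$\Big(\frac{D(R_1)-D(R_2)}2-o(1)\Big)\frac{\log n}{n}\le\int_{R_1}^{R_2}\big(D_n(R)-D(R)\big)\,dR\le C\,\frac{\log n}{n}.$$

**Example 1.** Take a binary Markov source with positive transitions. Let $\rho_n$ count errors, and let $\tilde\rho_n$ count adjacent pairs of errors. Then $\mathsf D_n$ measures how bursty the errors of a code with a Hamming guarantee can be. Theorems 1 and 3 give $\mathsf D-\mathsf D_n=n^{-1+o(1)}$ almost everywhere on $\mathcal R$. No formula for $\mathsf D$ is needed. $\Diamond$

## III. Proofs

### A. Preliminaries

The constant $C$ may change from line to line and does not depend on $n$, which is assumed large. Write $[n]=\{1,\dots,n\}$. A subscript $B$ denotes restriction to the coordinates in $B$, and $P_B$ is the law of $X_B$.

Call $\xi$ a *log-ratio* if $\mathbb Ee^{-\xi}\le1$. Every log-likelihood ratio, evaluated under its numerator law, is one. A log-ratio satisfies

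$$\mathbb P(\xi\le-a)\le e^{-a},\qquad \mathbb E\xi^-\le1,\qquad \mathbb E|\xi|\le\mathbb E\xi+2.$$

Since $\mathbb E(\xi+e^{-\xi}-1)\le\mathbb E\xi$, it tends to zero in probability if its mean does.

For a finitely valued function $Y$ of $X^n$, let $\nu$ be the conditional law of $X^n$ given $Y$. Define the log-ratios

$$\imath_B=\log\frac{d\nu_B}{dP_B},\qquad \zeta(B_1,\dots,B_p)=\log\frac{d\nu_{B_1\cup\dots\cup B_p}}{d(\nu_{B_1}\times\dots\times\nu_{B_p})}.$$

By (M) with $k=0$, disjoint intervals satisfy

$$\imath_{B_1\cup\dots\cup B_p}=\sum_i\imath_{B_i}+\zeta(B_1,\dots,B_p)+O(p). \tag{3}$$

This also holds for an interval $B_1$ and any set $B_2$ disjoint from it.

A *cost* is a linear combination $c$ of $\rho$ and $\tilde\rho$, with coefficients in a fixed bounded set. For a finitely supported law $Q$, put $Z_Q(x)=\sum_yQ(y)e^{-c_B(x,y)}$.

**Lemma 5.** *For each cost and each interval $B$, there is a function $\jmath_B$ of $X_B$ such that $e^{-\jmath_B}$ is an almost sure limit of functions $Z_Q$, and the following hold.*

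a) *$\mathbb Ee^{\jmath_B-c_B(X,y)}\le1$ for all $y$, and $\mathbb E\jmath_B=\inf\{I(X_B;Y_B)+\mathbb Ec_B\}$. Also $|\jmath_B|\le C|B|$, and changing $l$ consecutive letters changes $\jmath_B$ by at most $Cl$.*

b) *If intervals $B_1,\dots,B_p$ partition $B$, then $\mathbb E\exp\{\pm(\jmath_B-\sum_i\jmath_{B_i})\}\le C^p$.*

c) *If $c=\lambda c'+(1-\lambda)c''$ with $\lambda\in[0,1]$, then $\jmath_B-\lambda\jmath'_B-(1-\lambda)\jmath''_B$ is a log-ratio.*

*Proof.* The $L^2$ closure of $\{Z_Q\}$ is convex and weakly compact, so the continuous concave functional $\mathbb E\log Z$ has a maximizer $e^{-\jmath_B}$. Define it everywhere as the upper limit of an almost surely convergent sequence $Z_Q$. It then inherits the pointwise bounds in a) from (A).

Differentiating toward $e^{-c_B(\cdot,y)}$ gives the first inequality of a). By Jensen's inequality, every channel then has $I+\mathbb Ec_B\ge\mathbb E\jmath_B$. The channels $Q(y)e^{-c_B}/Z_Q$ approach equality.

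The function $e^{-\sum\jmath_{B_i}}$ is a limit of products $\prod Z_{Q_i}\le C^pZ_{\prod Q_i}$, and $\mathbb Ee^{\jmath_B}Z_Q\le1$ for all $Q$. This gives the plus sign in b).

Finally, if $\mathbb Ee^{\psi-c_B(X,y)}\le A$ for all $y$, then averaging over $Q$ gives $\mathbb Ee^{\psi-\jmath_B}\le A$. By (M) and (A), this applies to $\psi=\sum\jmath_{B_i}$ with $A=C^p$. By Hölder's inequality, it applies to $\psi=\lambda\jmath'_B+(1-\lambda)\jmath''_B$ with $A=1$. ∎

For $\theta=(\mu,\eta)$, let $c^\theta=(\eta\rho-\tilde\rho)/\mu$, with potential $\jmath^\theta$. By b), the means $\mathbb E\jmath^\theta_{[m]}$ are additive in $m$ up to a constant. Hence $g$ exists, and

$$\mu\,\mathbb E\jmath^\theta_{[m]}=-mg(\theta)+O(1). \tag{4}$$

In particular, $\mathsf V_n\le\mathsf V+C/n$ and $\mathsf D_n\le\mathsf D+C/n$ on compact subsets of $\mathcal S$ and $\mathcal R$.

We also need a variance bound. Let $\xi_B$ be a function of $X_B$ for each interval $B$. Suppose that $\|\xi_{B\cup B'}-\xi_B-\xi_{B'}\|_2\le C$ for adjacent intervals, and that $\operatorname{Var}\xi_B\le C$ for $|B|\le m$, where $m\ge1$. Then

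$$\operatorname{Var}\xi_{[n]}\le C(1+n/m). \tag{5}$$

Indeed, by (M), a sum of functions of disjoint intervals has variance at most $C$ times the sum of their variances. Halve $[n]$ repeatedly until the pieces have length at most $m$. Generation $i$ contributes standard deviation at most $C2^{i/2}$, and summing gives (5). In particular, $\operatorname{Var}\jmath_{[n]}\le Cn$.

A *weighted codebook* of length $m$ is a finite subset of $\mathcal Y^m$ with weights $0\le\Lambda(y)\le Cm$ such that $\sum_ye^{-\Lambda(y)}\le1$. Set

$$\gamma_x(\theta)\triangleq\frac1m\max_y\big\{\tilde\rho_m(x,y)-\eta\rho_m(x,y)-\mu\Lambda(y)\big\}.$$

**Lemma 6.** *Let $\log n\le m\le n$, and let $\Theta_n$ consist of at most $n^3$ points of a fixed compact subset of $(0,\infty)\times[0,\infty)$. There is a weighted codebook, containing a word of weight $O(\log n)$, such that with probability at least $1-2/n$,*

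$$|m\gamma_X(\theta)+\mu\jmath^\theta_{[m]}|\le C\log n\quad\text{for all }\theta\in\Theta_n. \tag{6}$$

*The same holds for any weighted codebook containing this one with weights raised by at most $\log2$.*

*Proof.* For each $\theta$, choose $Q$ with $Z_Q\ge e^{-\jmath}/2$ outside probability $n^{-5}$. Draw $\lceil n^2e^{Cm}\rceil$ independent words from $Q$, and give the $i$th word weight $\log i+5\log n$. The union over $\theta$ is a weighted codebook.

If $Z_Q(x)\ge e^{-\jmath(x)}/2$, then some integer $a=O(m)$ has $Q\{c^\theta\le a\}\ge e^{a-\jmath}/(Cn)$. Except with probability $e^{-n/C}$, one of the first $n^2e^{\jmath-a}$ words lies in this set. Thus some realization satisfies $\min_y(\Lambda+c^\theta)\le\jmath^\theta+C\log n$ for all $\theta$, outside probability $1/n$.

For every weighted codebook, Lemma 5a gives $\mathbb E\sum_ye^{\jmath-\Lambda-c}\le1$. Markov's inequality and a union bound give the reverse inequality. ∎

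The next lemma turns a mixture of codewords, chosen separately for each source sequence, into a fixed-rate code. It uses the theorem of Stromquist and Woodall [16]: given $p$ nonatomic probability measures on an interval and $\lambda\in[0,1]$, some union of at most $p$ intervals has measure $\lambda$ under each.

**Lemma 7.** *There is a $C_0$ with the following property. Let $Y^1,Y^2,Y^3$ be words of a weighted codebook of length $n$, and let $(\lambda_a)$ be a probability vector, all depending measurably on $X^n$. Suppose $\sum_a\lambda_a\Lambda(Y^a)\le nR-C_0\log n$. Then some code $f_n$ with at most $e^{nR}/2$ words satisfies, outside probability $1/n$,*

$$\Big|\rho_n(X^n,f_n(X^n))-\sum_a\lambda_a\rho_n(X^n,Y^a)\Big|\le C,$$

*together with the same inequality for $\tilde\rho$.*

*Proof.* Let $\imath^a_B$ be the information densities of $Y^a$. By (3) and a union bound, outside probability $n^{-2}$ we have, for all $a$ and $i<j$,

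$$-C\log n\le\imath^a_{(i,j]}\le\imath^a_{[j]}-\imath^a_{[i]}+C\log n,\qquad \imath^a_{[n]}\le\Lambda(Y^a)+C\log n. \tag{7}$$

In particular, $|\imath^a_B|\le Cn$ for all intervals $B$.

Let $p^a_B$ be the probability that an independent copy of $Y^a$ gives the same pair $(\lfloor\rho_B\rfloor,\lfloor\tilde\rho_B\rfloor)$ against $X^n$ as $Y^a$ does. There are at most $Cn^2$ such pairs. If $X_B$ and $Y^a$ were independent, the event $p^a_B\le s$ would therefore have probability at most $Cn^2s$. Change measure separately on each value of $\lfloor\imath^a_B\rfloor$. Outside a further probability $n^{-2}$, we obtain

$$p^a_B\ge n^{-C}e^{-\imath^a_B}\quad\text{for all $a$ and all intervals }B. \tag{8}$$

Fix a source sequence satisfying (7) and (8). The increments in $i$ of $\imath^a_{[i]}$, $\rho_{[i]}(X,Y^a)$, and $\tilde\rho_{[i]}(X,Y^a)$ define nine step functions on $[0,n]$. Apply the Stromquist–Woodall theorem twice to their positive and negative parts. This partitions $[0,n]$ into $O(1)$ intervals of three colors, with color $a$ receiving the fraction $\lambda_a$ of each integral.

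Discard the $O(1)$ letters that contain cuts. Each increment of $\imath^a$ is at least $-C\log n$. Hence, by (7), the remaining intervals $B$, with colors $a(B)$, satisfy

$$\sum_B\imath_B^{a(B)}\le\sum_a\lambda_a\Lambda(Y^a)+C\log n.$$

Generate a random word as follows. Choose uniformly one of the at most $n^C$ possible colored patterns. Fill each interval of color $a$ from a fresh copy of $Y^a$, and fill the discarded positions with a fixed letter. By (8) and (A), this word meets both required inequalities with probability at least $n^{C_0-C}e^{-nR}$. Take $C_0$ large, draw $\lfloor e^{nR}/2\rfloor$ such words independently, and fix a good realization. ∎

### B. Proof of Theorem 1

*Step 1: Reduction.* Write $z=(R,D)$. Choose $\Theta=[1/T,T]\times[0,T]$ so that all slopes over a compact neighborhood of $\mathcal K$ satisfy $1/T<\mu<T$ and $\eta<T$. For convex $\gamma$ on $\Theta$, let

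$$\Phi[\gamma](z)\triangleq\min_{\theta\in\Theta}\{\theta\cdot z+\gamma(\theta)\}.$$

Then $\Phi[g]=\mathsf D$ near $\mathcal K$.

Consider a codebook satisfying (6) on a grid of mesh $1/n$. The functions $\gamma_x$ are uniformly bounded and Lipschitz. Hence, by (4),

$$\sup_\Theta|\mathbb E\gamma_X-g|\le C\,\frac{\log n}{m}. \tag{9}$$

Let $m=n$. Chebyshev's inequality on a fixed finite net shows that $\sup_\Theta|\gamma_X-g|$ exceeds any fixed positive number with probability $O(1/n)$. Outside such an event, and for $z$ near $\mathcal K$, the minimizer defining $\Phi[\gamma_X](z)$ satisfies $1/T<\mu<T$ and $\eta<T$. By convexity, it is then a minimizer over $[0,\infty)^2$.

Linear programming duality now gives a mixture of at most three codewords. Its mean weight is at most $nR$, its mean $\rho_n$ is at most $nD$, and its mean $\tilde\rho_n$ is $n\Phi[\gamma_X](z)$. On the exceptional event, use the lightest codeword. Apply this at $(R-C_0n^{-1}\log n,\ D-C/n)$ and invoke Lemma 7. Since $\Phi[\gamma_X]$ is Lipschitz,

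$$\mathsf D_n(z)\ge\mathbb E\Phi[\gamma_X](z)-C\,\frac{\log n}{n},\qquad z\in\mathcal K. \tag{10}$$

*Step 2: Convex bodies.* Choose $M$ so that $\Omega=[-M,M]^2$ contains $\mathcal K$, and so that $g$ and all $\gamma_x$ are bounded by $M$ and $M$-Lipschitz in the $\ell_1$ norm. For convex $\gamma$ with these bounds and a large fixed $M'$, define

$$\mathbf K[\gamma]\triangleq\{(z,v):z\in\Omega,\ -M'\le v\le\Phi[\gamma](z)\}\subset\mathbb R^3 .$$

By the minimax theorem, its support function in the direction $(-\vartheta,1)$ is

$$\min_{\theta\in\Theta}\{\gamma(\theta)+M\|\theta-\vartheta\|_1\}=\gamma(\bar\vartheta)+M\|\bar\vartheta-\vartheta\|_1,$$

where $\bar\vartheta$ is the coordinatewise projection of $\vartheta$ onto $\Theta$. In directions with nonpositive last coordinate, the support function does not depend on $\gamma$. It is therefore affine and nondecreasing in $\gamma$ in every direction.

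The mixed volume of three convex bodies is symmetric and equals the volume on the diagonal. It is the integral of the support function of the first body against a positive measure on the sphere determined by the other two. That measure has bounded mass when the bodies are bounded [17, Section 5.1].

Let $\mathcal V(\gamma_1,\gamma_2,\gamma_3)$ be the mixed volume of the bodies $\mathbf K[\gamma_i]$. In each argument, it is affine and commutes with expectation. It decreases by at most $C\epsilon$ if an argument decreases pointwise by at most $\epsilon$. Also, $\mathcal V(\gamma,\gamma,\gamma)$ equals $\int_\Omega\Phi[\gamma]$ plus a constant.

*Step 3: Recursion.* Let $w=\lceil K\log n\rceil$. Starting at $m=n$, pass from $m$ to $m'=\lfloor(m-w)/2\rfloor$ as long as $m\ge4w$. At the smallest length, take the codebook of Lemma 6.

At each larger length $m$, take the codebook of Lemma 6 and adjoin all words $(y',\text{fixed filler},y'')$. Here $y',y''$ belong to the codebook of length $m'$, and the new word has weight $\Lambda(y')+\Lambda(y'')$. Then add $\log2$ to every weight. The bound $\Lambda+\log2\le Cm$ is preserved, and (6) and (9) hold at each length.

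If $x',x''$ are the first and last $m'$ letters of $x$, then

$$\gamma_x\ge\tfrac12(\gamma_{x'}+\gamma_{x''})-C\,\frac{\log n}{m}. \tag{11}$$

By (M), the pair $(X',X'')$ is within $C/n$ of independent in total variation. Define the deficits

$$a_m=\big(\mathcal V(g,g,g)-\mathbb E\mathcal V(\gamma_X,\gamma_X,g)\big)^+,\qquad
b_m=\big(\mathcal V(g,g,g)-\mathbb E\mathcal V(\gamma_X,\gamma_X,\gamma_X)\big)^+.$$

Insert (11) and expand. Whenever $\gamma_{X'}$ or $\gamma_{X''}$ occurs just once in a term, independence and (9) let us replace it by $g$. This gives

$$a_m\le\tfrac12a_{m'}+C\,\frac{\log n}{m},\qquad b_m\le\tfrac14b_{m'}+\tfrac34a_{m'}+C\,\frac{\log n}{m}.$$

The deficits are bounded and $m\le2m'+w+1$. Therefore

$$ma_m\le m'a_{m'}+C\log n,\qquad mb_m\le\tfrac12m'b_{m'}+\tfrac32m'a_{m'}+C\log n.$$

Both products are $O(\log n)$ at the smallest length, and there are $O(\log n)$ lengths. Hence $nb_n\le C\log^2n$, which gives

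$$\int_\Omega\big(\Phi[g]-\mathbb E\Phi[\gamma_X]\big)\le C\,\frac{\log^2n}{n}.$$

By (9), the integrand is at least $-Cn^{-1}\log n$ everywhere. The same bound therefore holds for the integral over $\mathcal K$. Together with (10) and $\mathsf D_n\le\mathsf D+C/n$, this proves the first assertion.

*Step 4: Almost every point.* Let $E_j=2^j|\mathsf D(R,D)-\mathsf D_{2^j}(R,D-j2^{-j})|$. For some $j_0>K$, we have $\iint_{\mathcal K}E_j\le Cj^2$ for all $j\ge j_0$. Thus $\sum_{j\ge j_0}j^{-3-\epsilon}E_j<\infty$ almost everywhere.

Concatenate nearly extremal codes according to the binary digits $j\ge j_0$ of $n$, and fill the remaining $O(1)$ positions with a fixed letter. The margins $j$ absorb the junction errors in $\rho$, so (1) holds for large $n$. It follows that

$$n(\mathsf D-\mathsf D_n)\le\sum_{j_0\le j\le\log_2n}E_j+C\log n=O(\log^{3+\epsilon}n).$$

### C. Proof of Theorem 2

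Fix $\eta$, and choose $T$ so that the slopes over the rectangle lie in $(1/T,T)$. All constants below are uniform in $\eta$. The reduction in Section III-B, with $\eta$ held fixed, gives codes with at most $e^{nR}/2$ words showing that

$$\mathsf V_n(R,\eta)\ge\mathbb E\min_{1/T\le\mu\le T}\{\mu R+\gamma_X(\mu,\eta)\}-C\,\frac{\log n}{n}. \tag{12}$$

Let $\jmath^t_B$ be the potential of the cost $t(\eta\rho-\tilde\rho)$, for $t\in[-T,2T]$. Then $\mathbb E\jmath^t_B=|B|\varphi(t)+O(1)$ for a concave function $\varphi$, and $g(\mu,\eta)=-\mu\varphi(1/\mu)$. Let $\omega$ be the sum of the measure $-\varphi''$ and Lebesgue measure on $[-T,2T]$. For $t\in[0,T]$ and $0<h\le T$, put

$$\Delta_B(t,h)=2\jmath^t_B-\jmath_B^{t-h}-\jmath_B^{t+h},\qquad q(t,h)=h\int\frac{\omega(ds)}{1+(s-t)^2/h^2}.$$

We have $h^2\le q(t,h)\le Ch$, and $q(t,rh)\le r^3q(t,h)$ for $r\ge1$. Since $\Delta_B/2$ is a log-ratio,

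$$\mathbb E|\Delta_B(t,h)|\le2|B|\,q(t,h)+C. \tag{13}$$

*Step 1: Second differences have uniform exponential tails.* Let $\|\xi\|=\inf\{a>0:\mathbb Ee^{|\xi|/a}\le2\}$. We claim that, for some constant $A$,

$$\|\Delta_B(t,h)\|\le A\quad\text{whenever }|B|\le1+1/q(t,h). \tag{14}$$

We choose a large $r$ first and then $A$. Other constants in this step depend on neither. For $h>T/r$, we have $|B|\le Cr^2$, so (14) holds once $A\ge Cr^2$.

Assume (14) at $(t,rh)$. By Lemma 5c,

$$\Delta_B(t,h)=r^{-1}\Delta_B(t,rh)-\xi_+-\xi_-$$

for two log-ratios $\xi_\pm$. The negative part of $\Delta_B(t,h)$ has bounded norm. Hence any $B$ in (14) splits into $k\le r^3+2$ pieces, on each of which $\Delta=\Delta(t,h)$ has norm at most $a\triangleq A/r+C$.

Set $\tau=C_1a\log r$. Scan the pieces from left to right, and mark the first piece at which the scanned union has $|\Delta|>\tau$. Then restart after that piece.

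Consider a scan starting at a given piece, and let $B'$ be the union of all remaining pieces. Suppose it produces a mark after scanning $B''$. Then $\tau/3$ is exceeded by $|\Delta_{B'}|$, by $|\Delta_{B'\setminus B''}|$, or by one of at most $k$ splitting errors. By (13), (M), and Lemma 5b, this has probability at most $C/\tau+Cke^{-\tau/C}$. Conditioning on the past multiplies this by at most $e^K$. For large $C_1$, the probability of at least $p$ marks is therefore at most $e^{-p}$.

If there are fewer than $p$ marks, then $B$ splits into the marked pieces and at most $p$ intervals on which $|\Delta|\le\tau$. There are at most $(k+1)^p$ possible sets of marks. For each fixed set, (M) gives

$$\mathbb E\exp\Big(\frac1a\sum_{\text{marked}}|\Delta|\Big)\le C^p.$$

Lemma 5b and Hölder's inequality give $\mathbb Ee^{|E|/C}\le C^p$ for the total splitting error $E$. A union bound now yields

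$$\mathbb P(|\Delta_B|>Cpa\log r)\le3e^{-p}.$$

Thus $\|\Delta_B\|\le C(A/r+C)\log r$, which is at most $A$ for suitable $r$ and $A$. This proves (14) by induction. By (5),

$$\operatorname{Var}\Delta_{[n]}(t,h)\le C\big(1+nq(t,h)\big). \tag{15}$$

*Step 2: Dyadic expansion in the slope.* Starting from $[0,T]$, bisect an interval $[t-h,t+h]$ whenever $nq(t,h)>1$. Since $q\le Ch$, this stops after $O(\log n)$ generations. Let $u$ interpolate $\jmath^t_{[n]}-\mathbb E\jmath^t_{[n]}$ linearly between the resulting nodes. Then $\mathbb Eu=0$, $u(0)=0$, and $|u|\le Cn$.

Each bisection adds a tent function to $u$, and the derivatives of these tents are orthogonal. Hence, by (15),

$$\mathbb E\int_0^Tu'(t)^2dt=\frac{\operatorname{Var}\jmath^T_{[n]}}T+\sum_{\text{bisected}}\frac{\operatorname{Var}\Delta_{[n]}(t,h)}{2h}\le Cn+Cn\sum_{\text{bisected}}\frac{q(t,h)}h.$$

Within one generation, the last sum is at most $C\omega([-T,2T])$. Therefore

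$$\mathbb E\int_0^Tu'(t)^2dt\le Cn\log n. \tag{16}$$

Let $t$ lie in a final interval $[t_0-h,t_0+h]$. Its midpoint is a convex combination of $t$ and an endpoint, with weight at least $1/2$ on $t$. By Lemma 5c, $\jmath^t_{[n]}$ exceeds its chord by at most $\Delta_{[n]}(t_0,h)^++2\xi^-$, where $\xi$ is a log-ratio. Apply (14) and the concavity of $\varphi$. Outside probability $1/n$,

$$\jmath^t_{[n]}\le n\varphi(t)+u(t)+C\log n\quad\text{for all }t\in n^{-1}\mathbb Z\cap[1/T,T]. \tag{17}$$

*Step 3: Integration over the rate.* Use the grid of (17), with $\mu=1/t$, in Lemma 6. Put $w(\mu)=\mu u(1/\mu)/n$. Since $\gamma_X$ is Lipschitz, (6), (12), and (17) give

$$\mathsf V_n(R,\eta)\ge\mathbb E\min_\mu\{\mu R+g(\mu,\eta)-w(\mu)\}-C\,\frac{\log n}n.$$

Let $\mu_R$ be a slope at $(R,\eta)$. Integrating from $\mu_R$ to $\mu$ shows that the minimum is at least

$$\mathsf V(R,\eta)-w(\mu_R)-\int_{1/T}^T\big(|w'(s)|-|R+\partial_\mu g(s,\eta)|\big)^+ds.$$

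The second term has mean zero. The integral of the last integrand over $R\in\mathbb R$ is exactly $w'(s)^2$. Finally, $\int w'^2\le Cn^{-2}\int u'^2$. Thus (16) proves part a).

*Step 4: Part b).* At a point of $\mathcal K'$, let $\eta_0=\partial\mathsf D/\partial D$, which is positive. Discard a set of measure $\epsilon/2$. By Legendre duality, there is then a single $\kappa>0$ with $\eta_0\ge\kappa$ and

$$\kappa h^2\le\mathsf V(R,\eta_0+h)-\mathsf V(R,\eta_0)+hD\le h^2/\kappa\quad\text{for }|h|\le\kappa. \tag{18}$$

On the remaining set, $D$ is a uniformly Lipschitz function of $\eta_0$ for each $R$.

Put $\delta=n^{-1}\log n$ and $h=\lambda\sqrt\delta$. Apply part a) and Markov's inequality. Outside a further set of measure $C/\lambda$, there are codes $f_\pm$, each with at most $e^{nR}/2$ words, that come within $\lambda\delta$ of $\mathsf V(R,\eta_0\pm h)$. Fix $\lambda\ge4/\kappa$ so that this measure is at most $\epsilon/2$.

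Let $D_\pm$ and $\tilde D_\pm$ be the per-letter distortions of these codes. Use (18) and the bound $\mathsf V_n\le\mathsf V+C/n$ at $\eta_0$ and $\eta_0\pm2h$. We obtain

$$\kappa h/2\le\pm(D-D_\pm)\le Ch,\qquad \tilde D_\pm-\eta_0D_\pm\ge\mathsf V(R,\eta_0)-Ch^2.$$

Some mixture of the two codes therefore has $\rho$-distortion $D-1/n$ and $\tilde\rho$-distortion at least $\mathsf D(R,D)-Ch^2$.

It remains to remove the randomization. Since $\mathcal R$ is nonempty, some set $F$ has $0<\mathbb P(X_1\in F)<1$. By (M), the cells on which $(\mathbf 1_F(x_i))_{i\le n}$ is constant have exponentially small probability. Consider the vectors of mixing weights, one per cell, that produce the same two expected distortions. A vertex of this polytope has at most two fractional entries. Rounding them gives a deterministic code satisfying (1), and proves part b).

### D. Proof of Theorem 3

We use the Kolmogorov–Rogozin inequality [18]. Suppose that $p$ terms of a sum of independent variables each put mass at most $1-\vartheta$ on every interval of length $\sigma$. Then the sum puts mass at most $C/\sqrt{p\vartheta}$ on every such interval.

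Let $c=c^{(\mu,\eta)}$ and $Y=f_n(X^n)$. By Lemma 5a, $\ell_B=\imath_B+c_B(X,Y)-\jmath_B$ is a log-ratio. Write $L_B=\mathbb E\ell_B$ and $L=L_{[n]}$. By (4),

$$n\mathsf V(R,\eta)-\mathbb E(\tilde\rho_n-\eta\rho_n)=\mu L+\mu\big(nR-H(Y)\big)+O(1).$$

We may thus assume $L\le\log n$ and $H(Y)\ge nR-\log n$, and we must show $L\ge(\frac12-o(1))\log n$. The idea is that $N_B\triangleq\lfloor\imath_B\rfloor$ becomes harder to predict from $Y$ as $B$ grows, whereas $N_{[n]}$ is a function of $Y$.

*Step 1: Scales with little dependence.* If intervals $B_1,\dots,B_p$ partition $B$, then (3) gives

$$\mathbb E\zeta(B_1,\dots,B_p)+\sum_iL_{B_i}\le L_B+Cp. \tag{19}$$

In particular, $\mathbb E\zeta(B,O)\le L_{B'}+C$ for intervals $B\subset B'$ and any $O\subset B'\setminus B$.

Let $\beta(i,b)$ be the sum of $I(X_i;X_{[1,i-b)}\mid X_{[i-b,i)},Y)$ and the same quantity without $Y$, omitting indices below $1$. It is nonincreasing in $b$. Put $\beta(b)=\sum_i\beta(i,b)$. Cut $[n]$ every $m$ letters, apply (19), (M), and the chain rule, and sum over the $m$ offsets. This gives $\sum_{b<m}\beta(b)\le mL+Cn$. Summing over powers of two, we get

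$$\sum_{b=2^i\le n/\sqrt{\log n}}b\,\beta(b)\le Cn\sqrt{\log n}. \tag{20}$$

Suppose intervals $W_r\subset B$ are separated by at least $b$ letters, and let $U$ be the rest of $B$. Put $\hat\nu=\nu_U\prod_r\nu_{W_r|U}$, and define $\hat P$ likewise. Then

$$\mathbb ED(\nu_B\|\hat\nu)+D(P_B\|\hat P)\le\sum_{i\in B}\beta(i,b). \tag{21}$$

Indeed, the right side bounds the divergences to the order-$b$ Markov approximations. Under these, the $X_{W_r}$ are independent given $X_U$, and $\hat\nu,\hat P$ are the closest laws with that property.

Fix a large power of two $k$. Below, $C$ is independent of $k$, while $o(1)$ may depend on it. Take powers of two $l\asymp\sqrt{\log\log n}$ and $s\asymp(\log n)^{1/4}$. By (20), some power of two $b\in[l,\exp(\log^{0.9}n)]$ has $b\beta(b)\le Cn\log^{-0.4}n$.

Let $m_j=2sb(2k)^j$, and let $J$ be maximal with $m_J\le n/\sqrt{\log n}$. Then $J\sim\log n/\log2k$. Divide the first $n'=m_J\lfloor n/m_J\rfloor\sim n$ letters into nested blocks of lengths $m_j$, and into windows of length $l$.

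Select a window uniformly at random, and let $B_0\subset\dots\subset B_J$ be the blocks containing it. Let $W_1,\dots,W_s$ be the windows of $B_0$ congruent to it modulo $2b$. Also select $j$ uniformly from $\{0,\dots,J-1\}$. Expectations include these selections, and conditional laws are taken given them. By (19), $\mathbb EL_{B_{j+1}}\le C$.

*Step 2: Informative windows.* The log-ratio $nR-\imath_{[n]}$ has mean at most $\log n$. Hence (3) and (19) give $\sum_W\imath_W=nR+o(n)$ in probability, where the sum is over all windows. Moreover, $\imath_W\le Cl+\ell_W^+$ and $\mathbb E\sum_W\ell_W^+=o(n)$.

Thus there is an $\alpha>0$, independent of $k$, such that with probability $1-o(1)$ at least a fraction $2\alpha$ of the windows have $\imath_W\ge Rl/2$. Let $\mathcal I$ be the event that at least $\alpha s$ of the $W_r$ do. Then

$$\mathbb P(\mathcal I\mid X^n)\ge\alpha\quad\text{with probability }1-o(1). \tag{22}$$

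*Step 3: On $\mathcal I$, the information density cannot be predicted.* Put $U=B_0\setminus\bigcup_rW_r$ and $A_r=\imath_{W_r\cup U}-\imath_U$. The right side of (21) has mean at most $m_0\beta(b)/n'=o(1)$. Hence, given $(Y,X_U)$, the $A_r$ are independent up to expected total variation $o(1)$. Also,

$$\imath_{B_0}-\imath_U-\sum_rA_r=\log\frac{d\nu_{B_0}}{d\hat\nu}-\log\frac{dP_{B_0}}{d\hat P}\to0\quad\text{in probability}. \tag{23}$$

Let $\pi$ be the law proportional to $e^{\jmath_{[n]}-c_{[n]}(\cdot,Y)}P_{[n]}$. By Lemma 5a, $\mathbb ED(\nu\|\pi)\le L$. Let $O$ consist of $U$ and all letters before $B_0$. The chain rule over the blocks of length $m_0$ gives

$$\mathbb ED(\nu_{W_r|O}\|\pi_{W_r|O})\le Lm_0/n'=n^{-1+o(1)}.$$

By (M), (A), and Lemma 5a, $\pi_{W_r|O}\ge e^{-Cl}P_{W_r|U}$. Since $e^{A_r}$ is a density with respect to $P_{W_r|U}$, that law gives $\{A_r\le1\}$ mass at least $1/2$. Pinsker's inequality now shows that, with probability $1-o(1)$,

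$$\nu(A_r\le1\mid X_U)\ge\vartheta\triangleq e^{-C'l}$$

for a suitable constant $C'$.

On the other hand, $A_r=\imath_{W_r}+\zeta(W_r,U)+O(1)$. So the probability that $\imath_{W_r}\ge Rl/2$ while $\nu(A_r\ge3\mid X_U)<\vartheta$ is at most $\vartheta+o(1)$.

Thus on $\mathcal I$, outside probability $o(1)$, at least $\alpha s/2$ of the $A_r$ put conditional mass at least $\vartheta$ on each of $(-\infty,1]$ and $[3,\infty)$. This property is determined by $(Y,X_U)$, and $s\vartheta\to\infty$. The Kolmogorov–Rogozin inequality and (23) give

$$\mathbb P\big(\mathcal I,\ N_{B_0}=z(Y)\big)=o(1), \tag{24}$$

uniformly over predictors $z$, which may depend on the selections.

From now on, let $U$ be the union of the $k$ children of $B_{j+1}$ whose parity differs from that of $B_j$, and let $\mathcal G=\sigma(Y,X_U)$. Then

$$\mathbb P(\mathcal I,\ N_{B_j}=z)=o(1)\quad\text{uniformly over $\mathcal G$-measurable }z. \tag{25}$$

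To see this, put $O=B_{j+1}\setminus B_0$. Outside probability $C/t$, both $|\zeta(B_0,B_j\setminus B_0)|$ and $\zeta(B_0,O)$ are at most $t$. Then $N_{B_j}=z$ confines $N_{B_0}$ to $2t+C$ values determined by $(Y,X_O)$. Change measure to $\nu_{B_0}\times\nu_O$ and apply (24). The probability in (25) is at most $C/t+e^t(2t+C)o(1)$, and $t$ is arbitrary.

*Step 4: The gain at one scale.* Let $O=B_{j+1}\setminus B_j$, $N'=N_{B_{j+1}}$, and

$$\Gamma_j=\log\frac{\nu(N'\mid X_O)}{\nu(N')},\qquad \Gamma'=\log\frac{\nu(N'\mid X_O)}{\nu(N'\mid X_U)}.$$

Let $N_1,\dots,N_k$ be the variables $N_B$ of the children outside $U$, and let $i$ be the index of $B_j$. By (20) and (21), they are independent given $\mathcal G$, up to expected total variation $o(1)$.

Put $\epsilon=1/\log k$. Let $\sigma_r$ be the least number of consecutive integers containing $N_r$ with conditional probability at least $1-\epsilon$. Let $\mathcal H$ be the $\mathcal G$-measurable event that $\sigma_i\ge k^2$ and that $\sigma_r\ge\sigma_i$ for at least $\epsilon k$ other indices $r$. By (25), and since $i$ is uniform,

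$$\mathbb P(\mathcal I\setminus\mathcal H)\le C\epsilon+o(1).$$

By (19), the difference between $N'$ and the sum of $N_B$ over all $2k$ children has mean absolute value at most $Ck$. Hence on $\mathcal H$, outside probability $C\epsilon$, the variable $N'-\sum_{r\ne i}N_r$ lies in a $\mathcal G$-measurable interval of length $3\sigma_i$.

If $N'$ and $X_O$ were independent given $\mathcal G$, this event on $\mathcal H$ would have probability at most $C/(\epsilon\sqrt k)+o(1)$, by the Kolmogorov–Rogozin inequality. A change of measure gives

$$\mathbb P\big(\mathcal I,\ \Gamma'\le\log(\epsilon^2\sqrt k)\big)\le C\epsilon+o(1).$$

Both $\Gamma'$ and $\Gamma_j-\Gamma'$ are log-ratios. Therefore

$$\mathbb E\,\mathbf 1_{\mathcal I}\big(\tfrac12\log k-\Gamma_j\big)^+\le2\log\log k+C. \tag{26}$$

*Step 5: Adding the gains.* Let $S_B=-\log\nu(N_B)\ge0$. For intervals $B\subset B'$, put $O=B'\setminus B$ and $\Gamma=\log[\nu(N_{B'}\mid X_O)/\nu(N_{B'})]$. We claim that

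$$S_{B'}\ge S_B+\Gamma-\zeta(B,O)-E,\qquad E\ge0,\quad \mathbb EE\le2\log(1+L_{B'})+C. \tag{27}$$

By (3), the integer $V=N_{B'}-N_B-\lfloor\imath_O\rfloor$ satisfies $|V|\le|\zeta(B,O)|+C$. Change measure to $\nu_B\times\nu_O$, and sum over the values of $N_B$ and $V$. This gives

$$\mathbb E\,\frac{\nu(N_{B'}\mid X_O)\,e^{-\zeta(B,O)}}{\nu(N_B)\,(1+|V|)^2}\le\sum_{v\in\mathbb Z}(1+|v|)^{-2}\le3,$$

which proves (27).

Let $S^*$ be the maximum of $S_B$ over the blocks of length $m_J$. Sum (27) along $B_0\subset\dots\subset B_J$ and apply (26):

$$\mathbb E\,\mathbf 1_{\mathcal I}\big(\tfrac J2\log k-S^*\big)^+\le J(2\log\log k+C).$$

Since $S^*$ does not depend on the selections, (22) yields

$$\mathbb ES^*\ge J\Big(\tfrac12\log k-\frac{2\log\log k+C}{\alpha}-o(1)\Big). \tag{28}$$

Finally, apply (27) to each block $B$ of length $m_J$, with $B'=[n]$. Here $S_{B'}=\Gamma=0$, because $\imath_{[n]}$ is a function of $Y$. Let $\zeta_*$ be the variable $\zeta$ of the partition of $[n]$ into these blocks and the remainder. Each difference $\zeta_*-\zeta(B,[n]\setminus B)$ is a log-ratio, and there are at most $2k\sqrt{\log n}$ blocks. By (19),

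$$\mathbb ES^*\le\mathbb E\zeta_*+Ck\sqrt{\log n}\,\log\log n\le L+o(\log n).$$

Combine this with (28), and let first $n$ and then $k$ tend to infinity. We obtain $L\ge(\frac12-o(1))\log n$, which proves the first assertion. The second follows from $\mathsf D_n\le\eta D+\mathsf V_n$ and $\mathsf D=\eta D+\mathsf V$.

### E. Proof of Corollary 4

Take $\rho\equiv0$, $\tilde\rho=-d$, and $\eta=0$. Then $\mathsf V=-D(R)$ and $\mathsf V_n=-D_n(R)$. Theorem 2a gives the upper bound. The gap is uniformly at least $-C/n$, so Fatou's lemma applies to Theorem 3. Since $\mu=-D'(R)$ almost everywhere, the lower bound follows.

## IV. Conclusion

Under (M) and (A), and at interior points with an active rate constraint, the worst mismatched distortion of fixed-rate codes approaches its limit at speed $n^{-1+o(1)}$ almost everywhere. For a fixed multiplier, and hence for ordinary lossy coding, the gap averaged over the rate has exact order $n^{-1}\log n$.

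Three questions remain open. We have not shown that the second logarithm in Theorem 1 can always be removed. We have not determined the leading constant, which may exceed that of Theorem 3 for sources with memory. We also do not know how slow the convergence can be at exceptional points.

## References

[1] U. Niesen, D. Shah, and G. Wornell, "Source coding with mismatched distortion measures," arXiv:0804.0635, 2008.

[2] R. J. Pilc, "The transmission distortion of a source as a function of the encoding block length," *Bell Syst. Tech. J.*, vol. 47, 1968.

[3] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion. Part one: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[4] E.-H. Yang and Z. Zhang, "On the redundancy of lossy source coding with abstract alphabets," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[5] Y. Fan, "Exact redundancy under average and almost-sure distortion constraints," arXiv:2611.19729, 2026.

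[6] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[7] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[8] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[9] E. Tasci and V. Kostina, "Dispersion of Gaussian sources with memory," arXiv:2602.09176, 2026.

[10] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[11] H. Abin, A. Gohari, and A. W. Eckford, "Subjective distortion: Achievability and outer bounds for distortion functions with memory," arXiv:2601.21757, 2026.

[12] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

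[13] Z. Artstein and R. A. Vitale, "A strong law of large numbers for random compact sets," *Ann. Probab.*, vol. 3, 1975.

[14] J. M. Anderson and L. D. Pitt, "Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$," *Proc. London Math. Soc.*, vol. 59, 1989.

[15] J. Hoffmann-Jørgensen, "Sums of independent Banach space valued random variables," *Studia Math.*, vol. 52, 1974.

[16] W. Stromquist and D. R. Woodall, "Sets on which several measures agree," *J. Math. Anal. Appl.*, vol. 108, 1985.

[17] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[18] B. A. Rogozin, "On the increase of dispersion of sums of independent random variables," *Theory Probab. Appl.*, vol. 6, 1961.
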